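# Sharp logarithmic minimax rates and limits of adaptation for latent proportions under polynomial dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two counts are conditionally independent Poisson variables with means $SU$ and $S(1-U)$. The latent intensity $S$ lies in a known interval $[a,b]\subset(0,\infty)$, and $U\in[0,1]$. Ali (2026) showed that $\theta=\mathbb E[U]$ can be estimated with squared-error risk $O(n^{-1})$ when $\operatorname{Cov}(S,U)=0$, but only at a subpolynomial rate in general. We determine how much of this gain survives when $\mathbb E[U\mid S]$ is a polynomial of degree at most $k$, with no bound on its coefficients and no further restriction on the law of $S$.

The parametric rate is lost already under linear dependence. For every fixed $k\ge1$, the minimax risk is
$$
n^{-1}\exp\Big\{(1+o(1))\sqrt{\tfrac k2\log n\,\log\log n}\Big\}.
$$
If $k\sim\kappa\log n/\log\log n$ with $0<\kappa<1/2$, the risk is $n^{-\alpha(\kappa)+o(1)}$, where $\alpha$ is explicit, piecewise linear, and has infinitely many elbows. For $\kappa>1/2$, the logarithmic exponent is that of the unrestricted model. Within these classes, nonzero covariance can be detected at separation $n^{-1/2}$ for $k=1$, but for no fixed $k\ge2$. A single estimator attains all the estimation rates on the logarithmic scale. However, no estimator improves on the unrestricted exponent both under zero covariance and under linear dependence.

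**MSC:** Primary 62G05; secondary 62G20, 62C20.

**Keywords:** Poisson mixtures; latent proportions; polynomial regression; minimax lower bounds; covariance testing; adaptive estimation.

## 1. Introduction

When events of two types are counted in many units, the pooled proportion of one type gives more weight to units with many events. It therefore misrepresents the average unit whenever activity and composition are correlated. An analyst may assume this correlation away, leave the dependence unrestricted, or model it by a simple regression. This paper determines what the third option can achieve.

We observe independent copies $Y_i=(X_{i1},X_{i2})$, $i=1,\dots,n$, of a pair whose components, given $(S,U)=(s,u)$, are independent with
$$
X_1\sim\operatorname{Pois}(su),\qquad X_2\sim\operatorname{Pois}\{s(1-u)\}. \tag{1.1}
$$
The law $Q$ of $(S,U)$ belongs to the set $\mathcal Q$ of probability measures on $[a,b]\times[0,1]$, where $0<a<b<\infty$ are fixed and known. The target is $\theta(Q)=\mathbb E_Q[U]$. For $\mathcal C\subset\mathcal Q$, put
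$$
R_n(\mathcal C)=\inf_{\widehat\theta}\sup_{Q\in\mathcal C}\mathbb E_Q\{\widehat\theta-\theta(Q)\}^2 .
$$

Greenshtein and Ritov [7] studied this problem as a model of post-stratification and proved consistency of nonparametric maximum likelihood. The closest work to ours is that of Ali [1], who proved that
$$
\lim_{n\to\infty}\frac{-\log R_n(\mathcal Q)}{L_n}=2\lambda,
\qquad L_n=\frac{\log n}{\log\log n},\quad
\lambda=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}. \tag{1.2}
$$
That paper also finds the separation exponent for testing membership in $\mathcal Q_0=\{Q:\operatorname{Cov}_Q(S,U)=0\}$. It constructs an estimator that has risk $O(n^{-1})$ on $\mathcal Q_0$ and attains (1.2), and it leaves other classes of latent dependence open.

We consider the classes
$$
\mathcal M_k=\{Q\in\mathcal Q:\ \mathbb E_Q[U\mid S]=p(S)\text{ a.s. for a polynomial }p\text{ of degree at most }k\}.
$$
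The class $\mathcal M_0\subset\mathcal Q_0$ describes mean independence, and $\mathcal M_1$ describes linear dependence. All four simulation designs of [1] lie in $\mathcal M_2$. Since the dependence is governed by finitely many coefficients, one might expect the minimax risk on $\mathcal M_k$ to be of order $n^{-1}$. We show that this is false for every $k\ge1$.

Several lines of work are related. Linear functionals of Poisson mixing distributions are studied in [3], and moment methods for polynomial regression with a mismeasured covariate in [8]. For linear functionals on convex classes, the minimax risk is characterized by a modulus of continuity [4, 13]. Those results do not apply to $\mathcal M_k$, which is not convex. Chebyshev polynomials and moment matching give lower bounds in [1, 15]. Clusters of nearby atoms govern the rates in finite mixtures [9, 16], and adaptation to finitely supported mixing laws is studied in [17]. The additional difficulty here is that two latent measures must have nearly matching moments while the density of one with respect to the other remains a polynomial of low degree.

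Our first result determines the risk on the logarithmic scale, uniformly over all $k\ge1$ with $(2k)!\le n$. The rate is
$$
\psi_{n,k}=\min_{j\ge2}\ \max\left\{\frac{(jk)!}{n},\ \left(\frac{(2k)!}{n}\right)^{j/(j+1)}\right\}, \tag{1.3}
$$
where $j$ ranges over the integers. This formula yields both the fixed-degree rate in the abstract and the infinite sequence of elbows. We also show that the exponent in (1.2) cannot be improved on $\mathcal M_k$ once $k\ge(1/2+\varepsilon)L_n$.

Our second result concerns testing zero covariance within $\mathcal M_k$. Under linear dependence, testing is possible at the parametric rate and is strictly easier than estimation. From quadratic dependence onward, and for $(2k)!\le n$, the two problems have the same rate on the logarithmic scale.

Our third result concerns adaptation. One estimator adapts to the whole hierarchy $(\mathcal M_k)$ on the logarithmic scale. By contrast, adding to $\mathcal Q_0$ a single one-parameter family of linearly dependent laws already restores the exponent (1.2). Thus the parametric guarantee of [1] cannot be combined with any polynomial rate under linear dependence.

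Section 2 introduces the observable moments. Section 3 gives the minimax bounds, and Section 4 treats testing and adaptation. Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2. Model and observable moments

### 2.1. Notation

Let $P_Q$ be the law of one observation, and let $F_Q$ be the law of $S$. Define $\nu_Q(A)=\mathbb E_Q[U\mathbf 1_{\{S\in A\}}]$. Then $0\le\nu_Q\le F_Q$, and $\theta(Q)$ is the total mass of $\nu_Q$.

Write $\Pi_d$ for the real polynomials of degree at most $d$, and $|g|_1$ for the sum of the absolute values of the coefficients of $g$. This norm is submultiplicative. Membership in $\mathcal M_k$ means that $\nu_Q=pF_Q$ for some $p\in\Pi_k$. In that case $0\le p\le1$ on the support of $F_Q$.

For $d\ge1$, set $\mu_d=\mathbb E_Q[S^d]$ and $\eta_d=\mathbb E_Q[S^dU]$. The latent covariance and the pooled proportion are
$$
\Gamma(Q)=\eta_1-\mu_1\theta(Q),\qquad \theta_R(Q)=\eta_1/\mu_1 .
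$$
We use two results of [1]. One is (1.2). The other concerns the ratio estimator $\widehat\theta_R=\sum_iX_{i1}/\sum_i(X_{i1}+X_{i2})$, with $0/0=0$, which satisfies [1, Section 4.2]
$$
\sup_{Q\in\mathcal Q}\mathbb E_Q\{\widehat\theta_R-\theta_R(Q)\}^2\le C/n. \tag{2.1}
$$
Here and below, $C$ is a constant that depends only on $(a,b)$ and may change between occurrences.

### 2.2. A moment distance

Let $D=X_1+X_2$, and let $(x)_d$ be the falling factorial. The statistics $(D)_d$ and $X_1(D-1)_{d-1}$ are unbiased for $\mu_d$ and $\eta_d$. The second lies between zero and the first, and, as in [1],
$$
\mathbb E[(D)_d^2\mid S=s]=d!\,s^d\sum_{i=0}^d\binom di\frac{s^i}{i!}\le e^b(2b)^dd!.
$$
Put $\omega_d^2=\{4\max(1,b)\}^dd!$ and
$$
\Theta(Q)=(\mu_d/\omega_d,\ \eta_d/\omega_d)_{d\ge1}\in\ell^2,\qquad
\Delta(Q_1,Q_2)=\|\Theta(Q_1)-\Theta(Q_2)\|.
$$
Sample averages of these statistics give an unbiased estimator $\widehat\Theta$ with
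$$
\mathbb E_Q\|\widehat\Theta-\Theta(Q)\|^2\le 2e^b/n. \tag{2.2}
$$

Let $\mathcal W_d$ be the set of products of at most $d$ factors $1-s/t$ with $t\in[a,b]$. Each $W\in\mathcal W_d$ has $W(0)=1$ and $|W|_1\le(1+1/a)^d$. For two laws $Q_1,Q_2$, write $F_i,\nu_i,\theta_i$ for the associated quantities and $\Delta=\Delta(Q_1,Q_2)$. Expansion in monomials gives
$$
\Big|\int g\,d(F_1-F_2)\Big|\le|g|_1\,\omega_d\,\Delta,\qquad g\in\Pi_d, \tag{2.3}
$$
$$
|\theta_1-\theta_2|\le\Big|\int W\,d\nu_1\Big|+\Big|\int W\,d\nu_2\Big|+C^d\sqrt{d!}\,\Delta,\qquad W\in\mathcal W_d. \tag{2.4}
$$

## 3. Sharp logarithmic minimax bounds

### 3.1. Minimum-distance construction

For each $k$, fix a sequence $\mathcal D_k$ in $\mathcal M_k$ whose image under $\Theta$ is dense in $\Theta(\mathcal M_k)$. Let $\widehat Q_k$ be its first element that minimizes $\|\widehat\Theta-\Theta(\cdot)\|$ to within $n^{-1/2}$. We estimate $\theta$ by $\theta(\widehat Q_k)$. This projection of empirical moments is analogous to the denoised method of moments [16].

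Two mechanisms control the error. Suppose first that the regression polynomial has coefficients of size at most $M$. Then moments up to order $2k+1$ determine $\theta$, and their errors are amplified by about $M$.

Suppose instead that the coefficients exceed $M$. Then the constraint $0\le p(S)\le1$ confines $S$ to a small set. A polynomial in $\mathcal W_{jk}$ is of size about $M^{-j}$ on that set, and (2.4) applies without further use of the regression.

Lemma A.1 combines the two cases and leads to
$$
\sup_{Q\in\mathcal M_k}\mathbb E_Q\{\theta(\widehat Q_k)-\theta(Q)\}^2
\le C^{jk}\left\{\frac{M^2(2k)!}{n}+\frac{(jk)!}{n}+M^{-2j}\right\} \tag{3.1}
$$
for all $M\ge1$ and $j\ge2$. Optimizing over $M$ and $j$ produces (1.3).

### 3.2. Minimax lower bound and sharp rates

The lower bound shows that both mechanisms can be at their worst simultaneously. Let $v$ be $M$ times the Chebyshev polynomial of degree $k$ on $[a,b]$. We place a probability measure $F$ on the $k$ intervals where $|v|\le1/2$. Measures on such polynomial preimages are classical in the theory of orthogonal polynomials [6].

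Starting from the regression $(1+v)/2$, we make one of two changes. We either subtract $\tau K/2$ from the regression, where $K\in\Pi_{k-1}$, or replace $F$ by $(1+\tau f)F$. We choose $K$ and $f$ so that
$$
\int gf\,dF=0\quad(g\in\Pi_{2k-1}),\qquad
\int g\,(K+fv)\,dF=g(0)\quad(g\in\Pi_{(j+1)k-1}).
$$
The first identity hides the change in the law of $S$. The second makes the remaining difference imitate a change of composition at zero intensity, which alters $\theta$ but produces no counts. Positivity permits $\tau$ to be about $M^{-j}$, and the three resulting constraints on $\tau$ match the three terms in (3.1).

**Theorem 3.1.** *There are $C,n_0$, depending only on $(a,b)$, such that for all $n\ge n_0$ and all $k\ge1$ with $(2k)!\le n$,*
$$
\left|\frac{\log\{nR_n(\mathcal M_k)\}}{\log(n\psi_{n,k})}-1\right|\le\frac{C}{\log\log n}.
$$

**Corollary 3.2.**

*(i) For fixed $k\ge1$,*
$$
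\lim_{n\to\infty}\frac{\log\{nR_n(\mathcal M_k)\}}{\sqrt{\log n\,\log\log n}}=\sqrt{\frac k2}.
$$

*(ii) If $k_n/L_n\to\kappa\in(0,1/2)$, then $R_n(\mathcal M_{k_n})=n^{-\alpha(\kappa)+o(1)}$, where, for $j=2,3,\dots$,*
$$
\alpha(\kappa)=
\begin{cases}
\dfrac{j}{j+1}(1-2\kappa), & \dfrac1{j^2+1}\le\kappa\le\dfrac1{j^2-j},\\[3mm]
1-(j+1)\kappa, & \dfrac1{j^2+j}\le\kappa\le\dfrac1{j^2+1}.
\end{cases}
$$

*Proof.* See Appendix A.

The first elbows of $\alpha$ are as follows.

| $\kappa$ | $1/5$ | $1/6$ | $1/10$ | $1/12$ | $1/17$ | $1/20$ |
|---|---|---|---|---|---|---|
| $\alpha(\kappa)$ | $2/5$ | $1/2$ | $3/5$ | $2/3$ | $12/17$ | $3/4$ |

Unlike (1.2), these exponents do not depend on $a$ or $b$. The function $\alpha$ tends to zero as $\kappa\uparrow1/2$. Beyond that point, the regression assumption no longer improves the exponent.

**Theorem 3.3.** *If $\liminf k_n/L_n>1/2$, then $-\log R_n(\mathcal M_{k_n})/L_n\to2\lambda$.*

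*Proof.* See Appendix A.

**Remark 3.1.** The loss in Corollary 3.2(i) concerns uniform performance. At a law $Q\in\mathcal M_k$ with regression $p$, the first case of Lemma A.1 bounds the risk of $\theta(\widehat Q_k)$ by $C^k\max(1,|p|_1^2)(2k)!/n$. Fixed degree and bounded coefficients therefore give the parametric rate. For $k=1$, the difficult laws have a steep regression line and an intensity concentrated on an interval of length $n^{-o(1)}$.

## 4. Detection of latent covariance and adaptive estimation

### 4.1. Testing zero latent covariance

For tests $\phi_n$ with values in $\{0,1\}$, define
$$
\mathcal E_n(k,\rho)=\inf_{\phi_n}\Big\{\sup_{Q\in\mathcal M_k\cap\mathcal Q_0}P_Q^{\otimes n}(\phi_n=1)
+\sup_{Q\in\mathcal M_k,\ |\Gamma(Q)|\ge\rho}P_Q^{\otimes n}(\phi_n=0)\Big\}.
$$
A supremum over the empty set is zero.

Under linear dependence, $\Gamma$ is comparable to the observable quantity $\mu_1\eta_2-\mu_2\eta_1$. It can thus be tested without being estimated accurately. For $k\ge2$, one of the two laws constructed in Section 3.2 has covariance exactly zero, so the estimation lower bound also applies to testing.

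**Theorem 4.1.**

*(i) Let $\rho_n>0$. Then $\mathcal E_n(1,\rho_n)\to0$ if $n\rho_n^2\to\infty$, and $\mathcal E_n(1,\rho_n)\to1$ if $n\rho_n^2\to0$.*

*(ii) Let $k=k_n\ge2$ satisfy $(2k)!\le n$, and fix $\varepsilon\in(0,1)$. Then $\mathcal E_n(k,\rho_n)\to0$ if $n\rho_n^2=(n\psi_{n,k})^{1+\varepsilon}$, and $\mathcal E_n(k,\rho_n)\to1$ if $n\rho_n^2=(n\psi_{n,k})^{1-\varepsilon}$.*

*Proof.* See Appendix A.

### 4.2. Adaptation to the degree

We select the smallest degree compatible with the data, in the spirit of Lepskii [11]. Compatibility is defined by a majority of blocks, as in the median-of-means procedures of [10, 12].

For large $n$, split the sample into $N=\lceil8\log n\rceil$ blocks, each of size at least $n/(2N)$. Let $\widehat\Theta^{(i)}$ be the estimator of Section 2.2 computed on block $i$, and put $t_n^2=16e^bN/n$. Call a law $Q'$ *compatible* if
$$
\|\widehat\Theta^{(i)}-\Theta(Q')\|\le2t_n\quad\text{for more than }N/2\text{ indices }i.
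$$
Set $\mathcal M_\infty=\mathcal Q$, and choose $\mathcal D_\infty$ as in Section 3.1. Let $\widehat k$ be the least $k\in\{0,\dots,n,\infty\}$ for which $\mathcal D_k$ has a compatible element, and let $\widehat Q$ be the first such element. Define
$$
\widehat\theta^{\,\mathrm{ad}}=
\begin{cases}
\widehat\theta_R,&\widehat k=0,\\
\theta(\widehat Q),&\widehat k>0.
\end{cases}
$$
If no compatible element exists, use $\widehat\theta_R$.

**Theorem 4.2.** *The maximal squared-error risk of $\widehat\theta^{\,\mathrm{ad}}$ is*

*(i) $O(n^{-1})$ on $\mathcal M_0$;*

*(ii) at most $n^{-1}(n\psi_{n,k})^{1+C/\log\log n}$ on $\mathcal M_k$, for $n\ge n_0$ and simultaneously for all $k\ge1$ with $(2k)!\le n$;*

*(iii) at most $\exp\{-(2\lambda+o(1))L_n\}$ on $\mathcal Q$.*

*Proof.* See Appendix A.

### 4.3. Incompatibility with the zero-covariance submodel

Part (i) concerns mean independence, whereas the guarantee in [1] holds on the larger class $\mathcal Q_0$. The next result shows that $\mathcal M_0$ cannot be replaced by $\mathcal Q_0$, whatever estimator is used. The general fact that a union can be much harder than each of its parts is known from Cai and Low [2].

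**Theorem 4.3.** *Let $H$ be a nondegenerate probability measure on $[0,1]$, and let $c>0$. Suppose that $\mathcal C\subset\mathcal Q$ satisfies the following conditions:*

*(a) $Q\ge c\operatorname{Unif}[a,b]\otimes H$ for every $Q\in\mathcal C$;*

*(b) $|\Gamma(Q)|$ takes every value in $(0,c)$ as $Q$ ranges over $\mathcal C$.*

*Then $-\log R_n(\mathcal Q_0\cup\mathcal C)/L_n\to2\lambda$.*

*Proof.* See Appendix A.

An example is the family $\{Q^{(t)}:0\le t\le1/4\}\subset\mathcal M_1$ defined by
$$
S\sim\operatorname{Unif}[a,b],\qquad
U\mid S\sim\operatorname{Bernoulli}\Big(\frac12+t\,\frac{a+b-2S}{b-a}\Big). \tag{4.1}
$$
Here $\Gamma(Q^{(t)})=-t(b-a)/6$, and the conditions hold with $H=\operatorname{Bernoulli}(1/2)$ and $c$ small enough.

Consequently, every estimator with risk $O(n^{-1})$ on $\mathcal Q_0$, including that of [1], has maximal risk at least $\exp\{-(2\lambda+o(1))L_n\}$ on the family (4.1). This is so even though $\theta=1/2$ throughout the family. Conversely, every estimator with a polynomial rate on $\mathcal M_1$ has maximal risk at least $\exp\{-(2\lambda+o(1))L_n\}$ on $\mathcal Q_0$.

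## 5. Discussion

The classes $\mathcal M_k$ connect the two regimes found in [1]. The uniform parametric rate ends at degree zero. Polynomial rates persist up to degree $(1/2-\varepsilon)L_n$, and the unrestricted exponent holds from degree $(1/2+\varepsilon)L_n$ onward. Zero covariance and linear regression each permit fast estimation, but no procedure can exploit both uniformly.

Our bounds are sharp on the logarithmic scales stated and do not identify multiplicative constants. They leave out degrees with $k\sim L_n/2$ and $(2k)!>n$. The support bounds are assumed known. The minimum-distance estimators serve to establish attainability, and we make no claim about their computational cost or their behavior at moderate sample sizes.

## Appendix A. Proofs of the main results and auxiliary bounds

Put $x(s)=(a+b-2s)/(b-a)$, $z=x(0)>1$, and $r=e^{-\lambda}$, so that $r^{-1}=z+\sqrt{z^2-1}$. The Chebyshev polynomials satisfy $r^{-m}/2\le T_m(z)\le r^{-m}$. We write $\mathrm{Le}_l$ for the Legendre polynomials and $\sigma(g)=\int g\,d\sigma$ for integrals against signed measures.

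For $Q_1,Q_2\in\mathcal C$, the two-point inequality [14, Chapter 2] gives
$$
R_n(\mathcal C)\ge\tfrac18(\theta_1-\theta_2)^2\{1-d_{\mathrm{TV}}(P_{Q_1}^{\otimes n},P_{Q_2}^{\otimes n})\}. \tag{A.1}
$$
Let $\pi_d(s)=e^{-s}s^d/d!$. If $g=\sum_dc_d\pi_d$ with $|c_d|\le1$, then $g'=\sum_d(c_{d+1}-c_d)\pi_d$. Hence
$$
|g^{(m)}(s)|\le2^m,\qquad s\ge0. \tag{A.2}
$$
When $(2k)!\le n$, we abbreviate
$$
A_j=(jk)!/n,\qquad B_j=A_2^{j/(j+1)},\qquad h_n=\log(n\psi_{n,k}).
$$

**Lemma A.1 (Modulus of continuity).** *For $k\ge1$, $j\ge2$, $M\ge1$ and $Q_1,Q_2\in\mathcal M_k$,*
$$
|\theta_1-\theta_2|\le C^{jk}\Big[\big\{M\sqrt{(2k)!}+\sqrt{(jk)!}\big\}\Delta(Q_1,Q_2)+M^{-j}\Big].
$$

*Proof.* Write $\nu_i=p_iF_i$ with $p_i\in\Pi_k$.

*Case 1: one of the polynomials, say $p_2$, has $|p_2|_1\le M$.* There is $W\in\mathcal W_{k+1}$ orthogonal to $\Pi_k$ in $L^2(F_1)$. If $F_1$ has at most $k+1$ support points, take these as the zeros of $W$. Otherwise, take a multiple of its orthogonal polynomial of degree $k+1$, whose zeros lie in $[a,b]$. Then
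$$
\int W\,d\nu_1=0,\qquad \int W\,d\nu_2=\int Wp_2\,d(F_2-F_1).
$$
By (2.3), (2.4) and $(2k+1)!\le3^k(2k)!$, we obtain $|\theta_1-\theta_2|\le C^kM\sqrt{(2k)!}\,\Delta$.

*Case 2: $|p_1|_1>M$ and $|p_2|_1>M$.* Factor $p_1(s)=\gamma\prod_l(s-\xi_l)$ over $\mathbb C$, and let $t_l$ be the point of $[a,b]$ nearest to $\xi_l$. For $s\in[a,b]$, we have $|s-t_l|\le\min(b,|s-\xi_l|)$ and $1+|\xi_l|\le1+b+|s-\xi_l|$. Therefore
$$
(1+|\xi_l|)\,|s-t_l|\le(1+2b)\,|s-\xi_l|.
$$
Set $w_1(s)=\prod_l(1-s/t_l)\in\mathcal W_k$. Since $|p_1|_1\le|\gamma|\prod_l(1+|\xi_l|)$ and $|p_1|\le1$ on $\operatorname{supp}F_1$,
$$
|w_1|\le\zeta:=\Big(\frac{1+2b}{a}\Big)^k\frac1M\quad\text{on }\operatorname{supp}F_1.
$$
Construct $w_2$ in the same way from $p_2$.

If $j$ is even, take $W=w_1^j\ge0$. Then $\int W\,dF_1\le\zeta^j$, and (2.3) gives $\int W\,dF_2\le\zeta^j+C^{jk}\omega_{jk}\Delta$.

If $j$ is odd, take $W=w_1^{j-1}w_2$. Since $w_1^{j-1}\ge0$, (2.3) gives
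$$
\int|W|\,dF_2\le\zeta\int w_1^{j-1}dF_2\le\zeta^j+\zeta C^{jk}\omega_{jk}\Delta .
$$
Using $\zeta|w_2|\le(\zeta^2+w_2^2)/2$, we also get
$$
\int|W|\,dF_1\le\frac{\zeta^{j-2}}2\Big(\zeta^2+\int w_2^2\,dF_1\Big)\le\zeta^j+\zeta^{j-2}C^k\omega_{2k}\Delta .
$$
For either parity, $W\in\mathcal W_{jk}$. Since $\zeta\le C^k$ and $0\le\nu_i\le F_i$, the claim follows from (2.4). ∎

**Lemma A.2 (Two-point construction).** *There is $C_*=C_*(a,b)$ with the following property. Let $k\ge1$, $j\ge2$, $(2k)!\le n$, and*
$$
\tau=\big\{C_*^{-jk}\min(A_{j+1},B_j)\big\}^{1/2}.
$$
*Then there are $Q_1,Q_2\in\mathcal M_k$ such that*
$$
\theta_2-\theta_1=\tau/2,\qquad d_{\mathrm{TV}}(P_{Q_1}^{\otimes n},P_{Q_2}^{\otimes n})\le2^{-jk}.
$$
*If $k\ge2$, then in addition $\Gamma(Q_2)=0$ and $\Gamma(Q_1)=(a+b)\tau/4$.*

*Proof.* Set $M=A_2^{-1/(2j+2)}\ge1$, so that
$$
M^2A_2=M^{-2j}=B_j. \tag{A.3}
$$
The constants $C$ below do not depend on $C_*$.

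*Step 1: the base measure.* Let $v(s)=MT_k(x(s))$. For $|y|\le1/2$, put $\vartheta=\arccos(y/M)\in[\pi/3,2\pi/3]$. The equation $v(s)=y$ has $k$ distinct roots $s_i(y)\in[a,b]$, given by
$$
x(s_i(y))=x_i:=\cos\frac{\vartheta+2\pi i}{k},\qquad i=0,\dots,k-1.
$$
Define a probability measure $F$ by
$$
\int g\,dF=\int_{-1/2}^{1/2}\frac1k\sum_{i=0}^{k-1}g(s_i(y))\,dy.
$$
Under $F$, the variable $v(S)$ is uniform on $[-1/2,1/2]$.

Every $g\in\Pi_{(d+1)k-1}$ has a unique expansion $g=\sum_{l=0}^dg_lv^l$ with $g_l\in\Pi_{k-1}$. We claim that
$$
\sup_{0\le s\le b}\ \sum_{l=0}^d|g_l(s)|\le C^{k+d}\int|g|\,dF, \tag{A.4}
$$
where $C$ does not depend on $M$.

The Lagrange polynomials for the nodes $x_i$ are
$$
\frac{T_k(x)-T_k(x_i)}{(x-x_i)T_k'(x_i)}.
$$
We have $|T_k'(x_i)|\ge k\sin\vartheta\ge k\sqrt3/2$. The factorization of $T_k$ gives $|T_k'|\le k(2+2z)^{k-1}$ on $[-1,z]$. Thus the Lagrange polynomials are bounded by $C^k$ on that interval.

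For each $y$, the polynomial $s\mapsto\sum_lg_l(s)y^l$ lies in $\Pi_{k-1}$ and agrees with $g$ at the points $s_i(y)$. Interpolating and then integrating over $y$ gives
$$
\int_{-1/2}^{1/2}\Big|\sum_lg_l(s)y^l\Big|\,dy\le C^k\int|g|\,dF,\qquad 0\le s\le b.
$$
Finally, every $q\in\Pi_d$ satisfies $|q|_1\le(d+1)^25^d\int_{-1/2}^{1/2}|q|$. To see this, expand $q$ in the polynomials $\mathrm{Le}_l(2y)$. They are bounded by one on $[-1/2,1/2]$ and have squared $L^2$ norm $1/(2l+1)$. By the three-term recurrence, their coefficient norms are at most $5^l$. This proves (A.4).

*Step 2: the perturbations.* Let $K\in\Pi_{k-1}$ satisfy $\int Kg\,dF=g(0)$ for all $g\in\Pi_{k-1}$. By (A.4) with $d=0$,
$$
\Big(\int|K|\,dF\Big)^2\le\int K^2dF=K(0)\le C^k\int|K|\,dF.
$$
A second application of (A.4) gives $\sup_{[0,b]}|K|\le C^k$. Hence
$$
\sigma_0=\delta_0-KF
$$
annihilates $\Pi_{k-1}$ and has total variation at most $C^k$.

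For $g=\sum_{l=0}^{j+1}g_lv^l\in\Pi_{(j+2)k-1}$, define
$$
\Lambda(g)=\sigma_0\Big(\sum_{l=1}^{j+1}g_lv^{l-1}\Big).
$$
Since $|v|\le C^kM$ on $[0,b]$, (A.4) yields $|\Lambda(g)|\le C^{jk}M^j\int|g|\,dF$. By the Hahn–Banach theorem, there is a measurable function $f$ such that
$$
|f|\le C^{jk}M^j,\qquad \int gf\,dF=\Lambda(g)\quad\text{for }g\in\Pi_{(j+2)k-1}.
$$
We have $\Lambda(g_0+g_1v)=\sigma_0(g_1)=0$. Also $\Lambda(vq)=\sigma_0(q)$ for $q\in\Pi_{(j+1)k-1}$. Therefore
$$
\begin{aligned}
&fF\ \text{ annihilates }\Pi_{2k-1},\\
&\sigma_1:=fvF-\sigma_0=(fv+K)F-\delta_0\ \text{ annihilates }\Pi_{(j+1)k-1}.
\end{aligned} \tag{A.5}
$$

*Step 3: the two laws.* By (A.3), $\tau\le C_*^{-jk/2}M^{-j}$. For $C_*$ large, it follows that $\tau|f|\le1$ and $\tau|K|\le1/4$ on $[a,b]$. Let $U$ take values in $\{0,1\}$, and define
$$
\begin{aligned}
Q_1:&\quad S\sim F, &&\Pr(U=1\mid S)=\tfrac12\{1+v(S)-\tau K(S)\},\\
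Q_2:&\quad S\sim(1+\tau f)F, &&\Pr(U=1\mid S)=\tfrac12\{1+v(S)\}.
\end{aligned}
$$
Both laws belong to $\mathcal M_k$. The restrictions of $Q_2-Q_1$ to $\{U=1\}$ and $\{U=0\}$ are, respectively,
$$
\frac\tau2(fF+\sigma_1+\delta_0)\qquad\text{and}\qquad\frac\tau2(fF-\sigma_1-\delta_0). \tag{A.6}
$$
By (A.5), $\theta_2-\theta_1=\tau/2$.

Suppose that $k\ge2$. Then $\sum_ix_i=0$ for every $y$, so $\int s\,dF=(a+b)/2$ and $\int sv\,dF=\int v\,dF=0$. Since $k+1\le2k-1$, the measure $fF$ annihilates $v$ and $sv$. Hence $\Gamma(Q_2)=0$. Moreover, $\int K\,dF=1$ and $\int sK\,dF=0$, which gives $\Gamma(Q_1)=(a+b)\tau/4$.

*Step 4: reduction to a Hilbert norm.* Under both laws, the observations lie on the coordinate axes. Under $Q_1$, each value of $U$ has conditional probability at least $1/8$. Thus each of the cells $(d,0)$ and $(0,d)$, $d\ge0$, has probability at least $e^{-b}a^d/(8\,d!)$.

For $d\ge1$ we have $\pi_d(0)=0$. By (A.6), the probabilities of these two cells therefore change by $\frac\tau2(fF\pm\sigma_1)(\pi_d)$. The probability of $(0,0)$ changes by $\tau(fF)(\pi_0)$. Define the $\ell^2$-valued entire function
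$$
G(s)=\Big(\frac{e^{-s}s^d}{\sqrt{a^dd!}}\Big)_{d\ge0}.
$$
Summing over the cells gives
$$
\chi^2(P_{Q_2}\|P_{Q_1})\le8e^b\tau^2\big\{\|(fF)(G)\|^2+\|\sigma_1(G)\|^2\big\}. \tag{A.7}
$$

*Step 5: bounding the norms.* For complex $\xi$, we have $\|G(\xi)\|=\exp\{-\operatorname{Re}\xi+|\xi|^2/(2a)\}$. Cauchy's estimate on circles of radius $\sqrt m$ gives
$$
\sup_{0\le s\le b}\frac{\|G^{(m)}(s)\|}{m!}\le C^mm^{-m/2}\le\frac{C^m}{\sqrt{m!}},\qquad m\ge1.
$$
Write $v=M\gamma_kV$ with $V$ monic, so that $|\gamma_k|=2^{k-1}\{2/(b-a)\}^k$. Let $G_0=G$. For $l\ge1$, let $G_l(s)$ be the divided difference of $G$ at $s$ and the $k$ zeros of $V$, each zero repeated $l$ times.

We use two standard facts on divided differences [5]. First, by the Hermite–Genocchi formula, a divided difference of order $m$ is an average of $G^{(m)}/m!$ over the convex hull of its nodes. Hence
$$
\sup_{[0,b]}\|G_l\|\le C^{lk}/\sqrt{(lk)!},\qquad l\ge1. \tag{A.8}
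$$
Second, by Newton's formula, $G_l-V^iG_{l+i}$ is an $\ell^2$-valued polynomial of degree less than $ik$.

We have $|V(0)|\le b^k$. On $\operatorname{supp}F$, we have $|V|\le C^k/M$ and $|fv+K|\le C^{jk}M^j$. Consequently,
$$
\int|V|\,d|\sigma_0|\le C^k,\qquad \int|V|^{j+1}d|\sigma_1|\le C^{jk}. \tag{A.9}
$$
Newton's formula and the annihilation properties give
$$
\sigma_1(G)=\sigma_1(V^{j+1}G_{j+1})
$$
and
$$
(fF)(G)=(fF)(VG_1)=\frac{(\sigma_0+\sigma_1)(G_1)}{M\gamma_k}
=\frac{\sigma_0(VG_2)+\sigma_1(V^{j+1}G_{j+2})}{M\gamma_k}.
$$
By (A.8) and (A.9),
$$
\|\sigma_1(G)\|\le\frac{C^{jk}}{\sqrt{((j+1)k)!}},\qquad
\|(fF)(G)\|\le\frac{C^{jk}}{M\sqrt{(2k)!}}.
$$
Substituting in (A.7) and using (A.3), we obtain
$$
n\chi^2(P_{Q_2}\|P_{Q_1})\le C^{jk}\tau^2\big(B_j^{-1}+A_{j+1}^{-1}\big)\le4^{-jk}
$$
for $C_*$ large. The total variation distance between the product laws is at most $\frac12(e^{n\chi^2}-1)^{1/2}\le2^{-jk}$. ∎

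**Lemma A.3 (Balancing the terms).** *Let $k\ge1$ and $(2k)!\le n$, and let $J$ be the largest $j\ge2$ with $A_j\le B_j$. The minimum in (1.3) is attained at $J$ or $J+1$ and equals $\min(A_{J+1},B_J)$. Uniformly in $k$, for large $n$,*
$$
h_n\ge\sqrt{(\log n)/5},\qquad Jk\le\frac{Ch_n}{\log\log n},
$$
*and $Jk\to\infty$.*

*Proof.* The sequence $A_j$ increases to infinity, $B_j$ is nonincreasing, and $A_2\le B_2$. Thus $J$ exists. The maximum in (1.3) equals $B_j$ for $j\le J$ and $A_j$ for $j>J$, which proves the first assertion.

For every $j\ge2$,
$$
\log(nA_j)\,\log(nB_j)\ge(j-1)\log2\cdot\frac{\log n}{j+1}\ge\frac{\log n}5 .
$$
This gives the lower bound on $h_n$. Finally, $A_J\le\psi_{n,k}\le A_{J+1}$, so
$$
\log\{(Jk)!\}\le h_n\le\log\{((J+1)k)!\}.
$$
The first inequality implies $Jk\le Ch_n/\log h_n\le Ch_n/\log\log n$. The second implies $Jk\to\infty$. ∎

**Proof of Theorem 3.1.** For $Q\in\mathcal M_k$, the definition of $\widehat Q_k$ gives
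$$
\Delta(\widehat Q_k,Q)\le2\|\widehat\Theta-\Theta(Q)\|+n^{-1/2}.
$$
By (2.2), $\mathbb E_Q\Delta(\widehat Q_k,Q)^2\le C/n$. Lemma A.1 now proves (3.1).

In (3.1), take the minimizing index $j\in\{J,J+1\}$ and choose $M$ as in (A.3). The risk of $\theta(\widehat Q_k)$ is then at most $C^{Jk}\psi_{n,k}$. For the reverse bound, apply (A.1) to the pair in Lemma A.2 with $j=J$. Altogether,
$$
C^{-Jk}\psi_{n,k}\le R_n(\mathcal M_k)\le C^{Jk}\psi_{n,k}.
$$
Multiply by $n$, take logarithms, and use $Jk\le Ch_n/\log\log n$. ∎

**Proof of Corollary 3.2.** (i) Let $u_n=\{(k/2)\log n\log\log n\}^{1/2}$ and $j_n=\lceil(\log n)/u_n\rceil$. Then $\log j_n\sim\frac12\log\log n$, and
$$
\log(nA_{j_n})\sim kj_n\log j_n\sim u_n,\qquad
\log(nB_{j_n})=\frac{\log n}{j_n+1}+O(1)\sim u_n.
$$
By monotonicity of $A_j$ and $B_j$, the value $\psi_{n,k}$ lies between $A_{j_n}$ and $B_{j_n}$. Thus $h_n\sim u_n$.

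(ii) For each fixed $j$, Stirling's formula gives $\log\{(jk_n)!\}/\log n\to j\kappa$. In particular, $(2k_n)!\le n$ for large $n$. Eventually, all indices $j>2/\kappa$ have $A_j>1\ge B_2$ and can be discarded. Hence
$$
\frac{-\log\psi_{n,k_n}}{\log n}\longrightarrow\max_{j\ge2}\ \min\Big\{1-j\kappa,\ \frac j{j+1}(1-2\kappa)\Big\}.
$$
The quantity $j(1-2\kappa)/(j+1)$ is at most $1-j\kappa$ exactly when $\kappa\le1/(j^2-j)$. It is at least $1-(j+1)\kappa$ exactly when $\kappa\ge1/(j^2+1)$. These comparisons identify the limit with $\alpha(\kappa)$. Both parts now follow from Theorem 3.1. ∎

**Proof of Theorem 3.3.** The upper bound on the risk follows from (1.2). For the lower bound, let $m=\lceil(1+\varepsilon)L_n\rceil$, where $\varepsilon>0$ is small enough that $\lfloor m/2\rfloor\le k_n$ for large $n$.

Define $s_i$ by $x(s_i)=\cos(i\pi/m)$ for $i=0,\dots,m$. Give the two endpoints weight $1/m$ and the other points weight $2/m$. Let $F_1$ and $F_2$ be the parts of this measure with even and odd indices, respectively. Discrete orthogonality of the Chebyshev polynomials shows that $F_1-F_2$ annihilates $\Pi_{m-1}$. In particular, both are probability measures.

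Under $Q_i$, let $S\sim F_i$ and $U=a/S$. Each $F_i$ has at most $k_n+1$ atoms, so $Q_i\in\mathcal M_{k_n}$ by interpolation. The count $X_1$ is $\operatorname{Pois}(a)$ and independent of $X_2$, while $X_2\mid S\sim\operatorname{Pois}(S-a)$. Taylor's formula and (A.2) give
$$
n\,d_{\mathrm{TV}}(P_{Q_1},P_{Q_2})\le\frac{n(2b)^m}{m!}=n^{-\varepsilon+o(1)}.
$$
The function $s^{-1}\{1-T_m(x(s))/T_m(z)\}$ belongs to $\Pi_{m-1}$, and $T_m(x(s_i))=(-1)^i$. Therefore
$$
\theta_1-\theta_2=\frac a{T_m(z)}\int\frac{d(F_1+F_2)}s\ge\frac{2a}b\,r^m .
$$
By (A.1), $\limsup\{-\log R_n(\mathcal M_{k_n})/L_n\}\le2\lambda(1+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 4.1.** (i) Let $p$ be the regression and $\widetilde S$ an independent copy of $S$. Put $Z=(S-\widetilde S)\{p(S)-p(\widetilde S)\}/2$. Then
$$
\Gamma(Q)=\mathbb E[Z],\qquad \Xi(Q):=\mu_1\eta_2-\mu_2\eta_1=\mathbb E[S\widetilde SZ].
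$$
For linear $p$, the variable $Z$ has constant sign, so $a^2|\Gamma|\le|\Xi|\le b^2|\Gamma|$. By (2.2), the plug-in estimator satisfies $\widehat\Xi-\Xi=O_P(n^{-1/2})$ uniformly over $\mathcal Q$. Rejecting when $|\widehat\Xi|>a^2\rho_n/2$ proves the first assertion.

For the second, compare $Q^{(0)}$ with $Q^{(t)}$ in (4.1), where $t=6\rho_n/(b-a)$. By data processing,
$$
\chi^2(P_{Q^{(t)}}\|P_{Q^{(0)}})\le\chi^2(Q^{(t)}\|Q^{(0)})=4t^2/3=o(n^{-1}).
$$
The total variation distance between the product laws therefore tends to zero.

(ii) We have
$$
|\Gamma(\widehat Q_k)-\Gamma(Q)|\le2\omega_1\Delta(\widehat Q_k,Q)+b\,|\theta(\widehat Q_k)-\theta(Q)|.
$$
By the proof of Theorem 3.1, the mean squared error of $\Gamma(\widehat Q_k)$ on $\mathcal M_k$ is at most $C^{Jk}\psi_{n,k}$. If $\rho_n^2=\psi_{n,k}e^{\varepsilon h_n}$, reject when $|\Gamma(\widehat Q_k)|>\rho_n/2$. The sum of the two errors is at most $8C^{Jk}e^{-\varepsilon h_n}$, which tends to zero by Lemma A.3.

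If $\rho_n^2=\psi_{n,k}e^{-\varepsilon h_n}$, use Lemma A.2 with $j=J$. The law $Q_2$ is null, and $\Gamma(Q_1)^2\ge C^{-Jk}\psi_{n,k}\ge\rho_n^2$ for large $n$. Hence $1\ge\mathcal E_n(k,\rho_n)\ge1-2^{-Jk}\to1$. ∎

**Proof of Theorem 4.2.** By (2.2) and Markov's inequality, each block satisfies $\|\widehat\Theta^{(i)}-\Theta(Q)\|\le t_n$ with probability at least $3/4$. Let $\Omega_n$ be the event that more than half the blocks do so. Hoeffding's inequality gives $\Pr_Q(\Omega_n^c)\le e^{-N/8}\le n^{-1}$. The loss is at most one, so $\Omega_n^c$ contributes at most $n^{-1}$ to the risk.

On $\Omega_n$, the set $\mathcal D_k$ has a compatible element whenever $Q\in\mathcal M_k$. Thus $\widehat Q$ exists, and $\widehat k\le k$ for every such $k\le n$. Since two majorities intersect, $\Delta(\widehat Q,Q)\le3t_n$.

If $Q\in\mathcal M_0$, then $\widehat k=0$ on $\Omega_n$, and $\theta(Q)=\theta_R(Q)$. Part (i) follows from (2.1).

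For general $Q$, the event $\widehat k=0$ implies $\theta(\widehat Q)=\theta_R(\widehat Q)$. Moreover, $|\theta_R(\widehat Q)-\theta_R(Q)|\le(2\omega_1/a)\Delta(\widehat Q,Q)$. Whatever the value of $\widehat k$, it follows that on $\Omega_n$
$$
|\widehat\theta^{\,\mathrm{ad}}-\theta(Q)|\le|\theta(\widehat Q)-\theta(Q)|+|\widehat\theta_R-\theta_R(Q)|+Ct_n. \tag{A.10}
$$

Let $Q\in\mathcal M_k$ with $k\ge1$ and $(2k)!\le n$. On $\Omega_n$ we have $\widehat Q\in\mathcal M_k$. Apply Lemma A.1 with the choices made in the proof of Theorem 3.1. Together with (2.1) and (A.10), it bounds the risk by $C^{Jk}\psi_{n,k}\log n$. By Lemma A.3, both $Jk$ and $\log\log n$ are at most $Ch_n/\log\log n$. This proves (ii).

For arbitrary $Q$, apply (2.4) with $W=T_m(x(\cdot))/T_m(z)\in\mathcal W_m$. On $\Omega_n$,
$$
|\theta(\widehat Q)-\theta(Q)|\le4r^m+C^m\sqrt{m!}\,t_n.
$$
For $m=\lfloor(1-\varepsilon)L_n\rfloor$ with $0<\varepsilon<1$, the second term is $n^{-\varepsilon/2+o(1)}=o(r^m)$. By (A.10), the risk is $O(r^{2m})$. The estimator does not depend on $\varepsilon$, so (iii) follows. ∎

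**Proof of Theorem 4.3.** In view of (1.2), only the lower bound on the risk is needed. Fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)L_n\rceil$. Write $F_*=\operatorname{Unif}[a,b]$, and consider the Legendre kernel
$$
K_m(s)=\sum_{l=0}^m(2l+1)\,\mathrm{Le}_l(z)\,\mathrm{Le}_l(x(s)).
$$
It satisfies $\int gK_m\,dF_*=g(0)$ for $g\in\Pi_m$. Laplace's integral
$$
\mathrm{Le}_l(z)=\frac1\pi\int_0^\pi\big(z+\sqrt{z^2-1}\cos\varphi\big)^l\,d\varphi
$$
gives $0<\mathrm{Le}_l(z)\le r^{-l}$. Hence $|K_m|\le(m+1)^2r^{-m}$ on $[a,b]$.

Let $\bar u$ and $\varsigma^2>0$ be the mean and variance of $H$, and put $\beta_m=cr^m/(m+1)^2$. For large $n$, condition (b) provides $Q_1\in\mathcal C$ with $|\Gamma(Q_1)|=a\varsigma^2\beta_m$. Set
$$
t=\frac{\Gamma(Q_1)}{\mu_1(Q_1)\,\varsigma^2},\qquad
Q_2(ds,du)=Q_1(ds,du)+tK_m(s)(u-\bar u)\,F_*(ds)H(du).
$$
Then $a\beta_m/b\le|t|\le\beta_m$. In particular, $|tK_m|\le c$, so $Q_2$ is a probability measure by condition (a).

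The perturbation leaves the law of $S$ unchanged. It also leaves $\eta_1$ unchanged, because $\int sK_m\,dF_*=0$. Since $\int K_m\,dF_*=1$, it changes $\theta$ by $t\varsigma^2$. Consequently,
$$
\Gamma(Q_2)=\Gamma(Q_1)-\mu_1(Q_1)\,t\varsigma^2=0,\qquad |\theta_2-\theta_1|\ge a\varsigma^2\beta_m/b.
$$

The probability of the cell $(0,0)$ is unchanged. Given $(S,U)$ and $D=d$, the count $X_1$ is $\operatorname{Bin}(d,U)$. Summing over its values gives
$$
2\,d_{\mathrm{TV}}(P_{Q_1},P_{Q_2})\le|t|\sum_{d\ge1}\Big|\int\pi_dK_m\,dF_*\Big|=|t|\int gK_m\,dF_*,
$$
where $g=\sum_{d\ge1}\pm\pi_d$ for suitable signs. The Taylor polynomial of $g$ of degree $m$ at zero integrates against $K_mF_*$ to $g(0)=0$. Bounding the remainder by (A.2), we obtain
$$
n\,d_{\mathrm{TV}}(P_{Q_1},P_{Q_2})\le\frac{nc\,(2b)^{m+1}}{(m+1)!}\longrightarrow0.
$$
Since $Q_1\in\mathcal C$ and $Q_2\in\mathcal Q_0$, (A.1) gives $\limsup\{-\log R_n(\mathcal Q_0\cup\mathcal C)/L_n\}\le2\lambda(1+\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
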